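Claude

*Autonomous unpublished manuscript*

UDC 519.85

# Round complexity of gradient-free methods for non-smooth saddle-point problems under time-varying adversarial noise

**Abstract.** We consider 1-Lipschitz convex–concave problems on a product of two Euclidean unit balls in $\mathbb R^d$. A randomized method makes polynomially many function evaluations in parallel rounds. The values carry a non-random error that may change from round to round. We determine, up to logarithmic factors, the number of rounds needed for accuracy $\varepsilon$ in two cases. If the error is $10^{-4}\varepsilon$-Lipschitz and $1/\varepsilon$ is polynomial in $d$, this number is $\min\{\varepsilon^{-2},d\}$. If the error is bounded by $10^{-4}\varepsilon^2/\sqrt d$ and $\varepsilon\ge d^{-1/3}$, it is $\varepsilon^{-2}$. In both cases it is therefore nearly optimal to spend each round estimating a single gradient. Earlier lower bounds for polynomial parallelism, which concern exact oracles, stop at $\sqrt d$. Under the same errors convex minimization takes only $O(d^{1/3}\varepsilon^{-2/3})$ rounds, so the two classes of problems are polynomially separated.

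**Keywords:** gradient-free methods, inexact oracle, saddle-point problems, federated learning, lower bounds.

## 1. Introduction

Let $Q$ be the Euclidean unit ball in $\mathbb R^d$. Our subject is the problem

$$\min_{x\in Q}\max_{y\in Q}\ f(x,y):=\mathbb E_\xi[f(x,y,\xi)],\tag{1}$$

where $f$ is convex–concave and Lipschitz, and only perturbed values of $f(\cdot,\xi)$ are observed. Alashqar, Gasnikov, Dvinskikh and Lobanov [1] study (1) and its minimization counterpart in a federated architecture. They judge a method by the number $N$ of communication rounds, the number $T$ of oracle calls, and the tolerated error $\Delta$. For both problems they state $T=O(d/\varepsilon^2)$ and $\Delta\asymp\varepsilon^2/\sqrt d$; see also [2], which treats Lipschitz errors as well. For $\varepsilon\ge d^{-1/2}$ this $\Delta$ is the largest possible up to logarithms [3, 4]. For minimization, smoothing and acceleration give $N=O(d^{1/4}/\varepsilon)$, which beats the subgradient method once $\varepsilon<d^{-1/4}$. We ask whether a noise-tolerant method can achieve any such speed-up for (1).

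Lower bounds on rounds go back to Nemirovski [5], whose construction gives $\tilde\Omega(\min\{\varepsilon^{-2},d^{1/3}\})$; see [6]. Bubeck, Jiang, Lee, Li and Sidford [7] raised this to $\tilde\Omega(\min\{\varepsilon^{-2},\sqrt d\})$, and theirs is the closest earlier result. Its extension to $l_p$-geometry [8] has the same Euclidean exponent. A recent depth bound for variational inequalities [9] also takes the dimension quadratic in the depth. All of these concern exact oracles. The lower bounds for noisy oracles in [3, 4, 10] instead locate the noise level at which a given budget of calls stops being enough.

We show that, below that level, noise can remove the whole speed-up for (1), although it does not do so for minimization. Our oracle differs from that of [1, 2] in one respect: **the error function may depend on the round**. The bias estimates in [1] use only the size of the error at the current step, and bounded errors that vary during the run are admitted explicitly in [11]. Our lower bound, however, relies on this freedom (Remark 1).

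## 2. Main contribution and structure

All the results are for the oracle just described.

- We prove a lower bound on $N$ for randomized methods, explicit in the size and the Lipschitz constant of the error (Theorem 1). At error levels that simple methods tolerate, it reaches $\tilde\Omega(d^{2/3})$ for bounded errors and $\tilde\Omega(d)$ for Lipschitz errors.
- We show that classical methods match it up to logarithms, in the ranges given in the abstract (Theorem 2, Corollary 1).
- For comparison, we show that minimization under the same errors takes $O(d^{1/3}\varepsilon^{-2/3})$ rounds and $O(d/\varepsilon^2)$ calls (Theorem 3).

Section 3 describes the model and the hard problem. The theorems are stated in Section 4, and the lemmas behind the lower bound are proved in Section 5. The theorems are proved in the appendices.

## 3. The hard problem

The construction encodes the game in which the player who names the larger number wins. The numbers are vertices of a randomly rotated simplex, and a player pays for naming a number far from the query point.

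In the chains of [5, 7], consecutive links are separated by margins. The margins add up, and this limits the length of the chain. The game needs no margins: the influence of later links decays geometrically, and the noise erases what remains. The decay argument works only near the simplex. We therefore allow the players to pass, which switches the game off at distant points.

### 3.1. Notation and assumptions

The norm is Euclidean, $z=(x,y)$, and $0<\varepsilon\le1$. Constants in $O(\cdot)$ are absolute, and a tilde hides logarithms. Accuracy is measured by

$$\operatorname{Gap}(x,y)=\max_{y'\in Q}f(x,y')-\min_{x'\in Q}f(x',y).$$

**Assumption 1.** The function $f$ is convex–concave on $\mathbb R^{2d}$. Each $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz on $\mathbb R^{2d}$, and $\mathbb EM(\xi)^2\le1$.

**Assumption 2.** In round $s$, a call at a pair $z,z'$ draws a fresh $\xi$ and returns $f(z,\xi)+\delta_s(z)$ and $f(z',\xi)+\delta_s(z')$. The Borel functions $\delta_1,\delta_2,\dots$ are fixed before the run and do not depend on the method's random seed. Each satisfies $|\delta_s|\le\Delta$ and is $M_\delta$-Lipschitz.

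We speak of *bounded noise* when $M_\delta=\infty$ and of *Lipschitz noise* when $\Delta=\infty$.

A method runs for $N\ge1$ rounds on $B$ machines. In each round every machine makes $K$ successive calls, after which all answers are shared. Thus $T=NKB$. **Except in Corollary 2, $K=1$.** Query points are arbitrary and computation is free. A method is *$\varepsilon$-accurate* if, for every admissible problem and noise, it returns a point of $Q\times Q$ with $\operatorname{Gap}\le\varepsilon$ with probability at least $2/3$. For minimization we omit $y$ and use $f(x)-\min_Qf$ in place of the gap.

### 3.2. Typical points

Fix $\lambda\in(0,1/4]$ and a positive integer $n\le\min\{\lambda^{-2},d/4\}$. Let $v_1,\dots,v_n$ be orthonormal, and let $\Pi_j$ be the orthogonal projection onto the span of the first $j$ of them. Put

$$u_0=0,\qquad u_j=v_1+\dots+v_j,\qquad \Sigma_j=\operatorname{conv}\{u_0,\dots,u_j\}.$$

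The simplex $\Sigma=\Sigma_n$ consists of the points $c=\sum c_iv_i$ with $1\ge c_1\ge\dots\ge c_n\ge0$, and $\Pi_j\Sigma=\Sigma_j$. For the functions defined below we likewise omit the index when $j=n$.

Let $r_k(x)=\|x-\Pi_kx\|$. Define the cone of *typical points*

$$X_k(\lambda)=\big\{x:\ |\langle x,c-\Pi_jc\rangle|\le\lambda\,r_k(x)\,\|c-\Pi_jc\|\ \text{ for all }c\in\Sigma,\ k\le j\le n\big\}.$$

**Lemma 1.** Let the frame $v_1,\dots,v_n$ be uniformly random, and let $x$ be a function of $v_1,\dots,v_k$. Then

$$\Pr\big(x\notin X_k(\lambda/2)\big)\le2n^2\exp\Big(-\frac{d\lambda^2}{32\ln d}\Big).$$

This is a form of the known fact that the cone of monotone sequences has logarithmic statistical dimension [12]. The proof is in Section 5.1.

### 3.3. The wall

Let $\varphi(t)=6t^2$ for $0\le t\le1$ and $\varphi(t)=12t-6$ for $t\ge1$. The Huber function $H(w)=\varphi(\|w\|)$ is convex and 12-Lipschitz, and $H(w)\le6\|w\|^2$. We also use the smoothed maximum

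$$\operatorname{sm}(\alpha,\beta)=\max_{0\le\vartheta\le1}\{(1-\vartheta)\alpha+\vartheta\beta-\vartheta^2/2\}.$$

It is convex and nondecreasing in each argument. It equals $\alpha$ if $\beta\le\alpha$, and $\beta-1/2$ if $\beta\ge\alpha+1$. Define

$$\rho_j(x)=\operatorname{dist}(x,\Sigma_j),\qquad \omega_j(x)=\min_{c\in\Sigma_j}\Big\{\|x-c\|+2\lambda\sum_ic_i\Big\},\qquad \Omega_j=24(\omega_j-2\lambda n-2),$$

$$\Gamma_j(x,c)=\operatorname{sm}\big(H(x-c),\Omega_j(x)\big),\qquad W_j(x)=\min_{c\in\Sigma_j}\Gamma_j(x,c)=\operatorname{sm}\big(\varphi(\rho_j(x)),\Omega_j(x)\big).$$

The function $\Gamma_j$ is jointly convex, is 24-Lipschitz in $x$, and is at least $H(x-c)$. Also $W_j\ge W$. Since $\rho_j\le\omega_j\le\rho_j+2\lambda n$,

$$\rho_j(x)\le2\quad\Longrightarrow\quad\Gamma_j(x,c)=H(x-c)\ \text{ for all }c.\tag{2}$$

The term $\Omega_j$ plays the role of the wall function of [7]: far from the simplex it hides the unknown directions exactly.

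**Lemma 2.** If $x\in X_k(\lambda)$ and $j\ge k$, then $W_j(x)-W(x)=O(\lambda^2+\lambda^3n)$. Moreover, $W_j$ and $W$ have subgradients at $x$ that differ by $O(\lambda)$.

The proof is in Section 5.2.

### 3.4. The game

A pure strategy is a number $i\in\{0,\dots,j\}$ together with a flag, 1 for "play" and 0 for "pass". Let $\mathcal P_j$ be the set of mixed strategies $q=(q_i^0,q_i^1)_{i\le j}$. Put

$$c(q)=\sum_i(q_i^0+q_i^1)u_i,\qquad a(q)=\sum_iq_i^1,\qquad A(q,p)=\sum_{i,l}q_i^1p_l^1\operatorname{sign}(l-i).$$

The pair $(c(q),a(q))$ ranges over all of $\Sigma_j\times[0,1]$. The coordinate $c_i(q)$ is the probability of naming a number at least $i$; we set $c_0(q)=1$. Define

$$\begin{aligned}\mathcal L_j(x,y;q,p)={}&A(q,p)+\big(2-a(p)\big)\big(\Gamma_j(x,c(q))-2\big)\\&-\big(2-a(q)\big)\big(\Gamma_j(y,c(p))-2\big)+\tfrac12a(q)^2-\tfrac12a(p)^2,\end{aligned}$$

$$\Phi_j(x,y)=\min_{q\in\mathcal P_j}\max_{p\in\mathcal P_j}\mathcal L_j(x,y;q,p).$$

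The function $\Phi_j$ depends on the frame only through $v_1,\dots,v_j$. The hard function will be a rescaling of $\Phi=\Phi_n$.

**Lemma 3.** Each $\Phi_j$ is convex–concave and 68-Lipschitz, and $\Phi_j(x,y)=-\Phi_j(y,x)$. If $k<n$ and $x\in X_k(\lambda)$, then $\Phi(x,u_n)\ge5/6$.

**Lemma 4.** Let $J=k+\lceil\ln(1/\lambda)\rceil\le n$. On $X_k(\lambda/2)\times X_k(\lambda/2)$, the difference $\Phi_J-\Phi$ has absolute value $O(\lambda^2+\lambda^3n)$ and is $O(\lambda)$-Lipschitz.

The proofs are in Sections 5.3 and 5.4.

## 4. Federated learning

### 4.1. The lower bound

**Theorem 1.** There are absolute constants $\kappa_0,\kappa_1>0$ with the following property. Let $d\ge3$, put

$$D=\frac d{\ln d\,\ln(dT)},$$

and suppose $\Delta\ge\kappa_1\varepsilon/D$. Under Assumptions 1 and 2, every $\varepsilon$-accurate method for (1) with $K=1$ and at most $T$ calls satisfies

$$N\ \ge\ \frac{\kappa_0}{\ln d}\,\min\Big\{\frac1{\varepsilon^2},\ \ D,\ \ \frac{D^{3/2}\Delta}{\varepsilon},\ \ \frac{D\,M_\delta^2}{\varepsilon^2}\Big\}.\tag{3}$$

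It suffices that the method be accurate on functions that do not depend on $\xi$ and vanish at the origin.

The proof is in Appendix A. The condition on $\Delta$ excludes only the case in which the third term in (3) is $O(\sqrt D)$.

### 4.2. Zero-order algorithms

For the upper bounds we assume

$$\Delta\le10^{-4}\varepsilon^2/\sqrt d\qquad\text{or}\qquad M_\delta\le10^{-4}\varepsilon.\tag{4}$$

**Theorem 2.** Under Assumptions 1, 2 and condition (4), problem (1) has $\varepsilon$-accurate methods with

i) $N=O(\varepsilon^{-2})$ and $T=O(d/\varepsilon^2)$;

ii) $N=O(d\ln(2/\varepsilon))$ and $T=\tilde O(d^3/\varepsilon^2)$.

**Theorem 3.** Under the same conditions, convex minimization over $Q$ has an $\varepsilon$-accurate method with

$$N=O\big(\min\{\varepsilon^{-2},\ d^{1/3}\varepsilon^{-2/3}\}\big),\qquad T=O(d/\varepsilon^2).$$

Both are proved in Appendix B. Theorem 2 uses standard methods: stochastic descent–ascent [2, 13] and cutting planes with accuracy certificates [14]. The rate in Theorem 3 is known, up to logarithms, for unbiased gradient oracles [7, 15]. Whether two-point values suffice for it is asked in [16].

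Substituting the levels (4) into (3) gives the following.

**Corollary 1.** Let $d$ be large, let $1/\varepsilon$ be polynomial in $d$, and let $K=1$. The least number of rounds achievable with polynomially many calls is as in Table 1.

*Table 1. Number of rounds under Assumptions 1 and 2.*

| Noise | Accuracy | Problem (1) | Minimization |
|---|---|---|---|
| bounded, $\Delta=10^{-4}\varepsilon^2/\sqrt d$ | $\varepsilon\ge d^{-1/3}$ | $\tilde\Theta(\varepsilon^{-2})$ | $O(d^{1/3}\varepsilon^{-2/3})$ |
| | $\varepsilon=d^{-1/3}$ | $\tilde\Theta(d^{2/3})$ | $O(d^{5/9})$ |
| Lipschitz, $M_\delta=10^{-4}\varepsilon$ | all such $\varepsilon$ | $\tilde\Theta(\min\{\varepsilon^{-2},d\})$ | $O(d^{1/3}\varepsilon^{-2/3})$ |
| | $\varepsilon=d^{-1/2}$ | $\tilde\Theta(d)$ | $O(d^{2/3})$ |

For bounded noise the lower bound extends to local steps. Up to logarithms, the dimension is divided by $K$.

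**Corollary 2.** Let $M_\delta=\infty$ and $\Delta\le1$. Consider methods with arbitrary $K$ whose query points have norm at most $d$. Theorem 1 holds for them with $\Delta/2$ in place of $\Delta$ and $NB(5d/\Delta)^{2K}$ in place of $T$.

The proof is in Appendix A.

**Remark 1.** For deterministic methods and bounded noise, a single error function is enough. Make the method reuse its first answer at any repeated point, and apply Theorem 1. Then set $\delta(z)=\delta_s(z)$, where $s$ is the first round in which $z$ is queried, and $\delta=0$ elsewhere. We do not prove (3) for randomized methods facing a single error function.

**Remark 2.** Theorem 2 of [1] lists $N=K=1$ for Minibatch SMP. Its derivation drops the term $LR^2/N$ from the convergence rate; keeping that term gives $N=O(\sqrt d/\varepsilon^2)$. A single round is already ruled out by [7]. In the first row of Table 1, the corrected bound can be improved by a factor $\sqrt d$ and, up to logarithms, no further.

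## 5. Proofs of the lemmas

### 5.1. Proof of Lemma 1

Condition on $v_1,\dots,v_k$. Put $r=r_k(x)$ and $\theta=\lambda/\sqrt{8\ln d}$. For $k\le j<i\le n$, the vector $(u_i-u_j)/\sqrt{i-j}$ is uniform on the unit sphere of $\ker\Pi_k$, a space of dimension at least $d/2$. A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $\theta$ in absolute value with probability at most $2e^{-m\theta^2/2}$ [17]. Hence, outside an event of the stated probability,

$$|\langle x,u_i-u_j\rangle|\le\theta r\sqrt{i-j}\qquad\text{for all }k\le j<i\le n.$$

Let $c\in\Sigma$ and $c_{n+1}=0$. Then $c-\Pi_jc=\sum_{i>j}(c_i-c_{i+1})(u_i-u_j)$, with nonnegative coefficients. Summation by parts and the Cauchy–Schwarz inequality give

$$|\langle x,c-\Pi_jc\rangle|\le\theta r\sum_{i>j}c_i\big(\sqrt{i-j}-\sqrt{i-j-1}\big)\le\theta r\,\|c-\Pi_jc\|\Big(\sum_{l=1}^n\frac1l\Big)^{1/2}.$$

The last sum is at most $2\ln d$. ∎

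### 5.2. Proof of Lemma 2

We begin with two inequalities that are used again later. Let $x\in X_k(\lambda)$, $r=r_k(x)$, $c\in\Sigma$, $j\ge k$ and $t=\|c-\Pi_jc\|$. Expanding the squares gives

$$\|x-\Pi_jc\|^2-\|x-c\|^2=2\langle x,c-\Pi_jc\rangle-t^2\le2\lambda rt-t^2.\tag{5}$$

With $t'=\|c-\Pi_kc\|\ge t$, we also have $\|x-c\|^2\ge r^2-2\lambda rt'+t'^2\ge(1-\lambda)(r^2+t'^2)$. Therefore

$$\max\{r,t\}\le2\|x-c\|.\tag{6}$$

Applying (6) to $c$ and to $\Pi_jc$ gives $r\le\|x-c\|+\|x-\Pi_jc\|$. So (5) implies

$$\|x-\Pi_jc\|-\|x-c\|\le2\lambda t\le2\lambda\sum_{i>j}c_i.$$

Thus $\omega_j(x)=\omega(x)$ and $\Omega_j(x)=\Omega(x)$. Fix $g\in\partial\Omega(x)$. Since $\Omega\le\Omega_j$ everywhere, also $g\in\partial\Omega_j(x)$.

Let $\pi$ and $\pi_j$ be the points of $\Sigma$ and $\Sigma_j$ nearest to $x$, and write $\rho,\rho_j$ for the distances. The projection inequality, followed by (5) and (6) with $c=\pi$, gives

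$$\|\pi_j-\pi\|^2\le\rho_j^2-\rho^2\le\lambda^2r^2\le4\lambda^2\rho^2.\tag{7}$$

In particular $\rho_j-\rho\le2\lambda^2\rho$.

Let $\vartheta_j$ be the number $\Omega(x)-\varphi(\rho_j)$ clipped to $[0,1]$. This is the maximizer in the definition of $\operatorname{sm}$, so

$$(1-\vartheta_j)\nabla H(x-\pi_j)+\vartheta_jg\in\partial W_j(x).\tag{8}$$

The same formula holds for $W$, with $\vartheta$ and $\pi$.

If $\rho_j\ge4\lambda n+5$, then $\Omega(x)=\Omega_j(x)\ge12\rho_j+12$. Hence $\vartheta_j=\vartheta=1$ and $W_j(x)=W(x)$. Otherwise, both $W_j(x)-W(x)$ and $|\vartheta_j-\vartheta|$ are at most

$$12(\rho_j-\rho)\le24\lambda^2(4\lambda n+5).$$

This proves the bound on the values. It also gives $|\vartheta_j-\vartheta|=O(\lambda)$, because $\lambda^2n\le1$.

Finally, $\nabla H(w)=12w/\max\{1,\|w\|\}$, and therefore

$$\|\nabla H(w)-\nabla H(w')\|\le\frac{24\|w-w'\|}{\max\{1,\|w\|\}}.$$

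By (7), $\|\nabla H(x-\pi)-\nabla H(x-\pi_j)\|\le48\lambda$. So the two subgradients given by (8) differ by $O(\lambda)$. ∎

### 5.3. Proof of Lemma 3

The maps $c(\cdot)$ and $a(\cdot)$ are linear, and $1\le2-a\le2$. Hence $\mathcal L_j$ is jointly convex in $(x,q)$ and jointly concave in $(y,p)$. By the minimax theorem, the game has a saddle point for every $(x,y)$.

The min–max formula shows that $\Phi_j$ is convex in $x$, and the max–min formula shows that it is concave in $y$. Exchanging the players changes the sign of $\mathcal L_j$, which gives antisymmetry. The payoff is 48-Lipschitz in each of $x$ and $y$, and $48\sqrt2<68$.

Now let $y=u_n$, and let $p$ be the pure strategy "play $n$". By (2), $\Gamma(y,c(p))=0$. For any $q$, write $a=a(q)$ and $t=c_n(q)\ge q_n^1$. Then

$$\mathcal L=(a-q_n^1)+\Gamma(x,c(q))+(1-a)\Big(2-\frac{1+a}2\Big)\ge1-t+H(x-c(q)).$$

Inequality (6) with $j=n-1$ gives $\|x-c(q)\|\ge t/2$. Hence $\mathcal L\ge1-t+\frac32t^2\ge\frac56$. ∎

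### 5.4. Proof of Lemma 4

We first prove a pointwise statement on the larger cone.

**Claim.** If $x,y\in X_k(\lambda)$, then $|\Phi_J(x,y)-\Phi(x,y)|=O(\lambda^2+\lambda^3n)$. Moreover, $\Phi_J(\cdot,y)$ and $\Phi(\cdot,y)$ have subgradients at $x$ that differ by $O(\lambda)$.

*Case 1: $W(x)>3$ or $W(y)>3$.* Define

$$\Psi(w)=\max_{0\le a\le1}\{(2-a)(w-2)-a^2/2\}.$$

This function is convex and equals $2(w-2)$ for $w\ge2$. Its derivative lies in $[1,2]$ and is 1-Lipschitz.

Suppose $W_j(x)\ge3$. Changing all flags of $p$ to "pass" changes the payoff by

$$-A(q,p)+a(p)\big(\Gamma_j(x,c(q))-2\big)+\tfrac12a(p)^2\ge0,$$

since $|A(q,p)|\le a(p)$. So we may restrict the maximum to $a(p)=0$. Optimizing over $c(p)$, and then over $c(q)$ and $a(q)$, gives

$$\Phi_j(x,y)=\Psi(W_j(x))-\Psi(W_j(y)).\tag{9}$$

By antisymmetry, (9) also holds when $W_j(y)\ge3$.

As $W_J\ge W$, in the present case (9) holds near $(x,y)$ for both $j=J$ and $j=n$. Multiplying a subgradient of $W_j$ by $\Psi'(W_j(x))$ therefore gives a subgradient of $\Phi_j(\cdot,y)$. The Claim follows from Lemma 2 and $\lambda^2n\le1$.

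*Case 2: $W(x)\le3$ and $W(y)\le3$.* Here $\rho(x)^2\le1/2$. By (6) and (7), $r_k(x)\le2$ and $\rho_J(x)^2\le5/8$, so $\varphi(\rho_J(x))\le4$. The same holds for $y$. By (2), near $(x,y)$ both games have the same payoff, with $H$ in place of $\Gamma$. We write $\mathcal L(q,p)$ for this payoff at $(x,y)$.

*Step 1: best responses lie in the quadratic zone of $H$.* Let $q$ be a best response to some $p$, in either $\mathcal P_J$ or $\mathcal P_n$. Compare it with a strategy from the same set that has the same $a$ and whose point $c$ is nearest to $x$. Since $|A|\le1$ and $2-a(p)\ge1$, we get $H(x-c(q))\le4+2$. That is, $\|x-c(q)\|\le1$. The same argument applies to the other player.

*Step 2: truncation.* Let $q^{(j)}$ be obtained from $q$ by replacing each number $i$ with $\min\{i,j\}$. This preserves $a(q)$ and replaces $c(q)$ with $\Pi_jc(q)$. Let $j\ge k$ and $t=\|c(q)-\Pi_jc(q)\|$, so that $c_{j+1}(q)\le t$.

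The outcome of a comparison can change only if $q$ names a number above $j$ and $p$ names a number at least $j$. Thus

$$A(q^{(j)},p)-A(q,p)\le2c_j(p)\,t.$$

If $\|x-c(q)\|\le1$, then (5) and $H\le6\|\cdot\|^2$ show that $H(x-c(q))$ increases by at most $24\lambda t-6t^2$. Its coefficient in $\mathcal L$ lies in $[1,2]$. Hence, for such $q$,

$$\mathcal L(q^{(j)},p)-\mathcal L(q,p)\le t\big(48\lambda+2c_j(p)-6t\big).\tag{10}$$

*Step 3: geometric decay.* Let $(q,p)$ be a saddle point on $\mathcal P_J\times\mathcal P_J$. For $k\le j<J$ the left side of (10) is nonnegative. This and the symmetric argument give

$$c_{j+1}(q)\le8\lambda+c_j(p)/3,\qquad c_{j+1}(p)\le8\lambda+c_j(q)/3.$$

Iterating from $j=k$, we obtain

$$\max\{c_J(q),c_J(p)\}\le12\lambda+3^{-(J-k)}\le13\lambda.$$

*Step 4: values.* Let $q'$ be a best response to $p$ in $\mathcal P_n$. Its truncation at $J$ belongs to $\mathcal P_J$, so (10) gives

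$$\mathcal L(q,p)\le\mathcal L(q'^{(J)},p)\le\mathcal L(q',p)+\max_t\,t(74\lambda-6t)\le\mathcal L(q',p)+230\lambda^2.$$

By symmetry, neither player gains more than $230\lambda^2$ by deviating from $(q,p)$ in the full game. Therefore $|\Phi_J(x,y)-\Phi(x,y)|\le230\lambda^2$.

*Step 5: subgradients.* Let $(q^*,p^*)$ be a saddle point of the full game. By Step 4,

$$\big[\mathcal L(q,p^*)-\mathcal L(q^*,p^*)\big]+\big[\mathcal L(q^*,p^*)-\mathcal L(q^*,p)\big]\le460\lambda^2.$$

By Step 1, $\mathcal L(\cdot,p^*)$ is a quadratic polynomial on the segment from $q^*$ to $q$, and it is minimal at $q^*$. So the first bracket is at least the leading coefficient of this polynomial, which is at least $6\|c(q)-c(q^*)\|^2$. In the same way, the second bracket is at least $\frac12(a(p)-a(p^*))^2$. Hence

$$\|c(q)-c(q^*)\|+|a(p)-a(p^*)|=O(\lambda).\tag{11}$$

Consider the convex function $x'\mapsto\min_{q'\in\mathcal P_J}\mathcal L_J(x',y;q',p)$. It lies below both $\Phi_J(\cdot,y)$ and $\mathcal L_J(\cdot,y;q,p)$, and touches both at $x$. Its subgradients at $x$ are therefore subgradients of both. The second function is differentiable at $x$, so

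$$12\big(2-a(p)\big)\big(x-c(q)\big)\in\partial_x\Phi_J(x,y).$$

The same formula with $(q^*,p^*)$ gives an element of $\partial_x\Phi(x,y)$. By (11) and Step 1, the two vectors differ by $O(\lambda)$. This proves the Claim.

*The Lipschitz bound.* Let $x,x',y\in X_k(\lambda/2)$ and $h=\|x-x'\|$. Choose a unit vector $e$ orthogonal to $v_1,\dots,v_n,x,x'$. Consider the polygonal path

$$x\ \to\ x+he\ \to\ x'+he\ \to\ x'.$$

On the first and last segments, inner products with the $v_i$ are constant, and $r_k$ is at least its value at the endpoint $x$ or $x'$. At a point $x''+he$ of the middle segment,

$$\max\{r_k(x),r_k(x')\}\le r_k(x'')+h\le2r_k(x''+he).$$

So the whole path lies in $X_k(\lambda)$.

On each segment, $\Phi_J(\cdot,y)$ and $\Phi(\cdot,y)$ are convex functions of one variable. By the Claim, their derivatives differ by $O(\lambda)$ almost everywhere. The path has length $3h$, so $\Phi_J-\Phi$ changes by $O(\lambda h)$ along it. Antisymmetry gives the same bound in $y$. ∎

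## 6. Conclusion

When the oracle error may change between rounds and has the levels in Table 1, polynomially many parallel calls solve a saddle-point problem essentially no faster than one gradient estimate per round. This holds for all polynomially small $\varepsilon$ under Lipschitz noise, and for $\varepsilon\ge d^{-1/3}$ under bounded noise. Convex minimization keeps a polynomial speed-up under the same noise.

Two questions remain open. We do not know whether (3) is sharp for bounded noise when $\varepsilon<d^{-1/3}$. Nor do we know whether a single fixed error function can force randomized methods to use polynomially more than $\sqrt d$ rounds at the levels (4).

# Appendix

## A. Proof of Theorem 1 and Corollary 2

*Parameters.* Let $\Lambda$ be the minimum in (3). Put $\lambda=15/\sqrt D$ and $n=\lfloor\kappa\Lambda\rfloor$, where $\kappa$ is a small absolute constant. If $n<16$, then (3) follows from $N\ge1$, provided $\kappa_0\le\kappa/16$.

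So let $n\ge16$. For small $\kappa$ we have $n\le\lambda^{-2}\le d/225$, and hence $\lambda\le1/4$. Thus Section 3 applies. Put $\ell=\lceil\ln(1/\lambda)\rceil\le\ln d$. It suffices to show that $N\ell\ge n$. Suppose that $N\ell<n$.

*The function and the noise.* Draw the frame uniformly at random, and set

$$f_j(x,y)=\varepsilon\,\Phi_j(\sqrt n\,x,\sqrt n\,y),\qquad f=f_n.$$

By Lemma 3, $f$ is convex–concave and vanishes at the origin. Its Lipschitz constant is at most $68\varepsilon\sqrt n\le68\sqrt\kappa\le1$.

For $1\le s\le N+1$, let $E_s$ be the product of two copies of $X_{(s-1)\ell}(\lambda/2)$. This set is a cone, so rescaling preserves it. For $s\le N$, Lemma 4 shows that on $E_s$ the function $f_{s\ell}-f$ has absolute value and Lipschitz constant at most

$$O\Big(\frac\varepsilon D+\frac{\varepsilon n}{D^{3/2}}\Big)\qquad\text{and}\qquad O\Big(\varepsilon\sqrt{\frac nD}\Big),$$

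respectively. For small $\kappa$ and large $\kappa_1$, these are at most $\Delta$ and $M_\delta$.

Extend this function from $E_s$ to $\mathbb R^{2d}$ with the same Lipschitz constant (McShane's extension), and clip it to $[-\Delta,\Delta]$. Call the result $\delta_s$. It satisfies Assumption 2, and $f+\delta_s=f_{s\ell}$ on $E_s$.

*The run.* Fix the method's seed. Consider an auxiliary run in which the queries of round $s$ are answered by $f_{s\ell}$. In this run, the queries of round $s$ depend only on $v_1,\dots,v_{(s-1)\ell}$, and the output depends only on $v_1,\dots,v_{N\ell}$.

The queries and the output comprise at most $4T+2\le6T$ vectors of $\mathbb R^d$. By Lemma 1, except with probability

$$6T\cdot2n^2(dT)^{-7}<1/10,$$

all queries of each round $s$ lie in $E_s$ and the output lies in $E_{N+1}$. On this event, induction on $s$ shows that the true run coincides with the auxiliary one.

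Since $u_n/\sqrt n\in Q$ and $N\ell<n$, Lemma 3 then gives, for the output $(x,y)$,

$$\operatorname{Gap}(x,y)\ge\varepsilon\,\Phi(\sqrt n\,x,u_n)+\varepsilon\,\Phi(\sqrt n\,y,u_n)\ge\tfrac53\varepsilon.$$

Averaging over the seed, we find a fixed frame on which the method fails with probability at least $9/10$. This contradicts $\varepsilon$-accuracy. ∎

*Proof of Corollary 2.* Take a deterministic 1-Lipschitz $f$ with $f(0)=0$, and noise of level $\Delta/2$. Round every answer to the nearest multiple of $\Delta$. The result is an admissible oracle of level $\Delta$. On the ball of radius $d$, its values lie in a fixed set of at most $5d/\Delta$ numbers.

Given the seed and the previous rounds, the behaviour of one machine during a round is a decision tree with at most $(5d/\Delta)^{2K}$ calls. A method with $K=1$ can make all these calls at once, round the answers, and follow the trees. It reproduces the given method in the same number of rounds, so Theorem 1 applies. ∎

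## B. Upper bounds

### B.1. Gradient estimation

We work in $\mathbb R^\nu$, where $\nu=d$ or $2d$. Let $g,g'$ be independent standard Gaussian vectors, and put $F(z)=\mathbb Ef(z+\sigma g)$. Then $|F-f|\le\sigma\sqrt\nu$ and $\|\nabla F\|\le1$.

Call the oracle at $\bar z+\sigma g$ and $\bar z+\sigma g'$, and let $Y$ be the first answer minus the second. Following the reweighting idea of [7, 15], define

$$\hat G(u)=\frac Y\sigma\,e^{\langle g,u\rangle-\|u\|^2/2}\,(g-u).$$

The call does not depend on $u$. A *batch* consists of $10^4\nu$ independent calls of this kind, and $G(u)$ denotes the average of their $\hat G(u)$.

**Lemma 5.** Suppose $b:=\min\{\Delta/\sigma,M_\delta\}\le1/3$. For every fixed $u$ with $\|u\|\le1$,

$$\|\mathbb EG(u)-\nabla F(\bar z+\sigma u)\|\le b,\qquad\mathbb E\|G(u)-\mathbb EG(u)\|^2\le1,\qquad\mathbb E\|G(u)\|^2\le4.$$

*Proof.* The exponential factor shifts the mean of $g$ to $u$. So the second answer contributes zero to the expectation, and $\mathbb E\hat G(u)$ is the gradient at $\bar z+\sigma u$ of the Gaussian smoothing of $f+\delta_s$. The gradient of the smoothing of $\delta_s$ has norm at most $b$.

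For an $M$-Lipschitz function, Gaussian concentration bounds the tail of its increment between the two query points by $2\exp(-t^2/(4\sigma^2M^2))$. The $L^4$-norm of the increment is therefore at most $3\sigma M$. Hence, given $\xi$,

$$\|Y\|_{L^4}\le3\sigma M(\xi)+\min\{2\Delta,3\sigma M_\delta\}\le\sigma(3M(\xi)+1).$$

Also

$$\mathbb E\big[e^{4\langle g,u\rangle-2\|u\|^2}\|g-u\|^4\big]=e^{6\|u\|^2}\,\mathbb E\|g+3u\|^4\le e^6(5\sqrt\nu)^4.$$

By the Cauchy–Schwarz inequality, $\mathbb E\|\hat G(u)\|^2\le16\cdot25e^3\nu<10^4\nu$. Averaging over the batch gives the last two bounds. ∎

### B.2. Proof of Theorem 2

Put $\epsilon=\varepsilon/30$ and $\sigma=\epsilon/\sqrt{2d}$. By (4), $b\le\epsilon$. The set $Z=Q\times Q$ has diameter less than 3. Let $V=(\nabla_xF,-\nabla_yF)$. For points $z_t\in Z$ and probability weights $\mu_t$, convexity–concavity gives

$$\operatorname{Gap}\Big(\sum_t\mu_tz_t\Big)\le2\epsilon+\max_{z\in Z}\sum_t\mu_t\langle V(z_t),z_t-z\rangle.\tag{12}$$

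We estimate $V(z_t)$ by a vector $G_t$, using Lemma 5 with $u=0$ and changing the sign of the second block.

i) Use one batch per round. Take $N=\lceil\epsilon^{-2}\rceil$, $z_1=0$, $z_{t+1}=\operatorname{proj}_Z(z_t-\epsilon G_t)$ and $\mu_t=1/N$. Telescoping the squared distances gives

$$\mathbb E\max_{z\in Z}\frac1N\sum_t\langle G_t,z_t-z\rangle\le\frac1{\epsilon N}+2\epsilon\le3\epsilon.$$

Replacing $G_t$ by $V(z_t)$ costs at most $3\epsilon$ for the bias and $\sqrt{2/N}\le2\epsilon$ for the martingale part. By (12), the expected gap is at most $10\epsilon=\varepsilon/3$. Markov's inequality finishes the proof.

ii) Take $N=\lceil5d\ln(1/\epsilon)\rceil$, and average $\lceil3N/\epsilon^2\rceil$ batches per round. By Chebyshev's inequality, with probability at least $2/3$ we have $\|G_t-V(z_t)\|\le2\epsilon$ for all $t$. Assume that this holds.

Starting from $Z$, let $z_t$ be the centre of gravity of the current body, and keep the part where $\langle G_t,z-z_t\rangle\le0$. If some $G_t=0$, return $z_t$; by (12) its gap is at most $8\epsilon$. Otherwise, by Grünbaum's inequality, each cut multiplies the volume by at most $1-1/e$. So the final volume is less than $\epsilon^{2d}\operatorname{vol}Z$.

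Hence, for every $z\in Z$, some point $z'$ of $(1-\epsilon)z+\epsilon Z$ was cut off at some step $t$. For this $t$,

$$\langle G_t,z_t-z\rangle\le\langle G_t,z'-z\rangle\le6\epsilon.$$

By the minimax theorem there are weights, computable from the observed vectors, with $\max_{z\in Z}\sum_t\mu_t\langle G_t,z_t-z\rangle\le6\epsilon$. By (12), the corresponding average has gap at most $14\epsilon<\varepsilon$. ∎

### B.3. Proof of Theorem 3

Write $f^*=\min_Qf$. For $\varepsilon/6\le\epsilon\le1$, we describe a stage that turns a point $x\in Q$ with $\mathbb Ef(x)-f^*\le2\epsilon$ into one with expected error at most $\epsilon$. It combines ball acceleration [7, 15] with an inner loop in the spirit of gradient sliding [18]. Put

$$\sigma=\frac\epsilon{4\sqrt d},\quad\eta=\frac\epsilon{16},\quad m=\Big\lceil\frac{\sigma^{2/3}}{\eta\epsilon}\Big\rceil,\quad\alpha=\eta\epsilon m<1,\quad S=\Big\lceil\frac8{\eta\epsilon}\Big\rceil.$$

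Then $f\le F\le f+\epsilon/4$, and (4) gives $b\le\epsilon/16$. Start with $z=0$, and repeat the following round until $S$ inner steps have been made in total.

1. Query $m$ batches $G_0,\dots,G_{m-1}$ in parallel, all centred at $(1-\alpha)x+\alpha z$.
2. Put $w_0=z$. For $t=0,1,\dots$, make the inner step
$$y_t=(1-\alpha)x+\alpha w_t,\qquad w_{t+1}=\operatorname{proj}_Q\Big(w_t-\eta\,G_t\big(\alpha(w_t-z)/\sigma\big)\Big).$$
Stop after $\tau$ steps, as soon as $\tau=m$, or $\|w_\tau-z\|>\sigma/\alpha$, or the total $S$ is reached.
3. Replace $x$ and $z$ by
$$x^+=\Big(1-\frac\tau m\Big)x+\frac1m\sum_{t<\tau}y_t,\qquad z^+=\frac{z+w_\tau}2.$$

The stage returns the average $\bar x$ of the points $x$ at the start of its rounds, with weights $\tau/S$.

*One round.* Let $x_*$ minimize $F$ on $Q$, and put $\mathcal E(\cdot)=F(\cdot)-F(x_*)$. Condition on the start of the round. The point $w_t$ and the event $\{t<\tau\}$ are determined by the earlier batches. On this event the argument of $G_t$ has norm at most 1. Lemma 5 and the bound $4\eta b+4\eta^2\le\eta\epsilon/2$ give

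$$\mathbb E\|w_\tau-x_*\|^2\le\|z-x_*\|^2-2\eta\,\mathbb E\sum_{t<\tau}\langle\nabla F(y_t),w_t-x_*\rangle+\frac{\eta\epsilon}2\mathbb E\tau.$$

By convexity, $\alpha\langle\nabla F(y_t),w_t-x_*\rangle\ge\mathcal E(y_t)-(1-\alpha)\mathcal E(x)$. We sum over $t$, apply convexity to $x^+$, and use $\eta m/\alpha=1/\epsilon$. This gives

$$\eta\sum_{t<\tau}\langle\nabla F(y_t),w_t-x_*\rangle\ge\frac{\mathcal E(x^+)-\mathcal E(x)}\epsilon+\eta\tau\,\mathcal E(x).$$

By the parallelogram identity,

$$\|z^+-x_*\|^2=\tfrac12\|z-x_*\|^2+\tfrac12\|w_\tau-x_*\|^2-\tfrac14\|w_\tau-z\|^2.$$

Hence the potential $U=\|z-x_*\|^2+\mathcal E(x)/\epsilon$ satisfies

$$\mathbb E\Big[U^++\eta\tau\,\mathcal E(x)+\tfrac14\|w_\tau-z\|^2\Big]\le U+\frac{\eta\epsilon}4\mathbb E\tau.$$

*One stage.* Initially $\mathbb EU\le4$. Summing over the at most $S$ rounds, we obtain

$$\eta S\,\mathbb E\,\mathcal E(\bar x)+\frac14\,\mathbb E\sum_{\text{rounds}}\|w_\tau-z\|^2\le4+\frac{\eta\epsilon S}4\le7.\tag{13}$$

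The first inequality gives $\mathbb E\,\mathcal E(\bar x)\le3\epsilon/4$, and so $\mathbb Ef(\bar x)-f^*\le\epsilon$.

At most $S/m\le9/\alpha$ rounds have $\tau=m$. If $m=1$, there are no other rounds. If $m\ge2$, then $\alpha\le2\sigma^{2/3}$, and every other round except the last has $\|w_\tau-z\|>\sigma/\alpha$. By (13), the expected number of these rounds is at most $28\alpha^2/\sigma^2\le224/\alpha$. So the expected number of rounds in the stage is

$$O(1/\alpha)=O\big(\min\{\epsilon^{-2},\ d^{1/3}\epsilon^{-2/3}\}\big).$$

*All stages.* Start from $x=0$. Run the stages with $\epsilon=2^j\varepsilon/6$, from the value in $(1/2,1]$ down to $\varepsilon/6$. The bounds on the expected numbers of rounds grow geometrically, so their sum has the order stated in the theorem.

Abort the run if it exceeds six times this sum. By Markov's inequality, abortion and a final error above $\varepsilon$ each have probability at most $1/6$. Every round uses $O(d\max\{1,d^{-1/3}\varepsilon^{-4/3}\})$ calls. Multiplying by the number of rounds gives $T=O(d/\varepsilon^2)$. ∎
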